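# Attention as a Preconditioner: A Short Proof that Softmax Transformers Evaluate Policies In Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context reinforcement learning (ICRL), a network with frozen weights solves a new task from the data in its prompt. Xie et al. (2026a) constructed a softmax Transformer that does this for policy evaluation. They proved that its error decays geometrically with depth down to a statistical floor, and that its parameters asymptotically minimize a pretraining loss. This paper gives a short proof of both results. We observe that the layers solve the Bellman equation of the empirical Markov chain, with attention acting only as a preconditioner. The forward pass therefore has a closed form, and the statistical floor does not involve the softmax. The only result we import is the Azuma–Hoeffding inequality. The proof does not assume that the context visits every state, and it removes a logarithmic factor from the bound on the pretraining loss.

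## 1 Introduction

A pretrained agent can improve on an unfamiliar task by reading its own experience, with no change to its weights. This ability is known as in-context reinforcement learning (ICRL, Moeini et al. (2025)). For policy evaluation with linear attention, Wang et al. (2025a,b) explain it by showing that the layers carry out temporal difference learning (TD, Sutton (1988)).

Xie et al. (2026a) extend this explanation to softmax attention. Their Transformer runs an algorithm they call weighted softmax TD. Their main convergence theorem says that, when attention has a diagonal margin $c$, the value error after $L$ layers on $n$ transitions is of order $(1-c)^L+n^{-1/2}$ with high probability. From it they derive an emergence theorem, which bounds a pretraining loss at the constructed parameters.

Their proof compares every layer with the true value function $v_\pi$. Since $v_\pi$ is generally not a fixed point of the layer, each layer adds a softmax-weighted bias that must be estimated and accumulated. The two theorems take seven supporting lemmas. They also use the spectral Hoeffding inequality of Fan et al. (2021), once for the chain of states and once for the chain of transitions. We revisit the argument through three questions.

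- **(Q1)** Which equation do the layers solve exactly?
- **(Q2)** How much probability theory does convergence require?
- **(Q3)** What more is needed for emergence?

For (Q1), we show that the layers solve the Bellman equation of the empirical chain. Its solution $\hat v$ is the classical certainty-equivalence estimate, which does not depend on attention, and

$$v_L-\hat v=G^L(v_0-\hat v)$$

for an explicit matrix $G$. No bias accumulates. For (Q2), it then suffices to control visit counts and one-step averages of $v_\pi$. Both are bounded-increment martingales up to a boundary term, so we need no spectral theory, no chain of transitions, and no perturbation bound for the full attention matrix. For (Q3), we differentiate a geometric series. The complete argument, including the Transformer construction, is in Sections A–E.

## 2 Background

Throughout, $\|\cdot\|$ denotes the $\ell_\infty$ norm of a vector or the maximum absolute row sum of a matrix. Stochastic matrices thus have norm one. We write $e_s$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathbb I\{\cdot\}$ for an indicator.

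### 2.1 Transformers and Softmax Self-Attention

An attention head (Vaswani et al., 2017) with parameters $(V,A)$ maps a prompt $Z\in\mathbb R^{(d+3)\times(n+1)}$ to $VZ\operatorname{softmax}(Z^\top AZ)$. The softmax is masked: it normalizes the first $n$ entries of each column and sets the last entry to zero. As in Xie et al. (2026a), all layers share the parameters

$$
V\doteq\begin{bmatrix}0_{(d+2)\times d}&0_{(d+2)\times3}\\0_{1\times d}&u\end{bmatrix},\qquad
A\doteq\begin{bmatrix}B&0_{d\times3}\\0_{3\times d}&0_{3\times3}\end{bmatrix},
$$

where $u\in\mathbb R^{1\times3}$ and $B\in\mathbb R^{d\times d}$. We write $\theta\doteq(u,B)$ for these $d^2+3$ free entries. Their construction is $\theta_*\doteq([1,1,-1],I_d)$.

### 2.2 Reinforcement Learning and Policy Evaluation

A fixed policy $\pi$ induces a Markov reward process with a finite state space $\mathcal S$, a transition matrix $P_\pi$, a reward vector $r$, and a discount factor $\gamma\in[0,1)$. The chain is ergodic, with stationary distribution $\mu_\pi>0$. A context is a trajectory $\tau_n=(S_0,R_1,\dots,R_n,S_n)$ with $R_k\doteq r(S_{k-1})$ and any initial distribution. Each state has a feature $x(s)\in\mathbb R^d$. The value function is $v_\pi\doteq(I-\gamma P_\pi)^{-1}r$.

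We fix positive constants $C_R\ge\|r\|$ and $C_x\ge\max_s\|x(s)\|$. For every stochastic matrix $P$, the Neumann series gives $\|(I-\gamma P)^{-1}\|\le1/(1-\gamma)$. In particular, $\|v_\pi\|\le C_v\doteq C_R/(1-\gamma)$.

We measure the speed of the chain by its maximal hitting time

$$H\doteq\max_{y,s\in\mathcal S}\mathbb E[T_s\mid S_0=y],\qquad T_s\doteq\min\{k\ge1:S_k=s\},$$

which is finite because the chain is finite and irreducible.

## 3 Softmax Transformers Run Weighted Softmax TD

We first recall the construction of Xie et al. (2026a). The prompt is

$$
Z_0\doteq\begin{bmatrix}x(S_0)&\cdots&x(S_{n-1})&x(S_n)\\R_1&\cdots&R_n&0\\0&\cdots&0&0\\0&\cdots&0&0\end{bmatrix}.
$$

Let $o_l$ be the last row of $VZ_l\operatorname{softmax}(Z_l^\top AZ_l)$, and let $\Pi$ be the shift $(a_1,\dots,a_{n+1})\Pi\doteq(a_2,\dots,a_{n+1},0)$. The *dual-head* layer forms $Z_{l+1}$ from $Z_l$ by adding $o_l$ to row $d+3$ and $\gamma o_l\Pi$ to row $d+2$. The *single-head* layer adds $o_l$ to row $d+3$ and then overwrites row $d+2$ with $\gamma Z_{l+1}[d+3,:]\,\Pi$.

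**Weighted softmax TD.** Define the weights

$$K_B(y,s)\doteq\frac{\exp(x(y)^\top Bx(s))}{\sum_{k=1}^n\exp(x(S_{k-1})^\top Bx(s))}.$$

Starting from $v_0\doteq0$, define for every $s\in\mathcal S$

$$
v_{l+1}(s)\doteq v_l(s)+\sum_{k=1}^nK_B(S_{k-1},s)\big[u_1R_k+u_2\gamma v_l(S_k)+u_3v_l(S_{k-1})\big].\tag{1}
$$

At $\theta_*$, the bracket is the TD error and (1) is weighted softmax TD.

**Theorem 1.** *For either form of the layer, every $\theta$, and every $l\ge0$, the last row of $Z_l$ is $(v_l(S_0),\dots,v_l(S_n))$. In particular, the output $Z_L[d+3,n+1]$ equals $v_L(S_n)$.*

The proof is in Section B. It is the induction of Xie et al. (2026a, Theorem 1), included to keep this paper self-contained.

## 4 Weighted Softmax TD = Certainty Equivalence + Preconditioning

We now answer (Q1). Let $N(y,y')$ count the transitions from $y$ to $y'$ in $\tau_n$, and let $N(y)\doteq\sum_{y'}N(y,y')$. The empirical model is

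$$\hat\mu(y)\doteq\frac{N(y)}n,\qquad\hat p(y,y')\doteq\frac{N(y,y')}{N(y)},\qquad\hat v\doteq(I-\gamma\hat p)^{-1}r.$$

When $N(y)=0$, we set $\hat p(y,\cdot)\doteq P_\pi(y,\cdot)$. The total attention that $s$ pays to the visits to $y$ is

$$
\widehat M_B(s,y)\doteq N(y)K_B(y,s)=\frac{\hat\mu(y)\exp(x(y)^\top Bx(s))}{\sum_{y'}\hat\mu(y')\exp(x(y')^\top Bx(s))}.\tag{2}
$$

Both $\hat p$ and $\widehat M_B$ are stochastic matrices. Attention sees where a transition starts but not where it ends, so the update factors through $\hat p$.

**Lemma 1.** *For every trajectory and every $\theta$, the recursion (1) is*

$$v_{l+1}=G_\theta v_l+u_1\widehat M_Br,\qquad G_\theta\doteq I+\widehat M_B(u_2\gamma\hat p+u_3I).\tag{3}$$

*At $\theta_*$, with $\widehat M\doteq\widehat M_{I_d}$ and $G\doteq G_{\theta_*}$, it follows for any $v_0$ that*

$$v_{l+1}=v_l+\widehat M\,(r+\gamma\hat pv_l-v_l)\qquad\text{and}\qquad v_L-\hat v=G^L(v_0-\hat v).\tag{4}$$

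The proof is in Section C. Equation (4) is the Richardson iteration for $(I-\gamma\hat p)v=r$ with preconditioner $\widehat M$. Attention determines whether and how fast the layers approach $\hat v$, but it has no effect on $\hat v$ itself.

## 5 Inference-Time Convergence

We turn to (Q2) and take $\theta=\theta_*$. Replacing $\hat\mu$ by $\mu_\pi$ in (2) gives

$$M_\pi(s,y)\doteq\frac{\mu_\pi(y)\exp\langle x(s),x(y)\rangle}{\sum_{y'}\mu_\pi(y')\exp\langle x(s),x(y')\rangle}.$$

We use the margin condition of Xie et al. (2026a) unchanged.

**Assumption 5.1.** For some $c\in(0,\frac{1-\gamma}2)$, every $s\in\mathcal S$ satisfies $M_\pi(s,s)\ge\frac{1+\gamma}2+c$.

**Theorem 2.** *Let Assumption 5.1 hold and let $\delta\in(0,1)$. If $n\ge128H^2c^{-2}\log(4|\mathcal S|/\delta)$, then with probability at least $1-\delta$, simultaneously for all $L\ge0$,*

$$\|v_L-v_\pi\|\le(1-c)^L\|v_0-v_\pi\|+\frac{23HC_v}{1-\gamma}\sqrt{\frac{\log(4|\mathcal S|/\delta)}n}.$$

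The proof is in Section D. This is Theorem 2 of Xie et al. (2026a) with explicit constants. Their statement chooses the constants after $\delta$ and writes the condition on $n$ as $n\ge C_{\mathrm{Thm}2,1}\log(1/\delta)$. It is recovered by taking

$$
C_{\mathrm{Thm}2,1}\doteq\frac{128H^2}{c^2}\left(1+\frac{\log(4|\mathcal S|)}{\log(1/\delta)}\right),\qquad
C_{\mathrm{Thm}2,2}\doteq\frac{23HC_v}{1-\gamma},\qquad
C_{\mathrm{Thm}2,3}\doteq4|\mathcal S|.
$$

The first constant is bounded uniformly over $\delta\le1/2$. The statistical floor involves neither the features nor the margin.

## 6 Emergence under Reinforcement Pretraining

We finally address (Q3). A task $(P_\pi,r)$ is drawn from a distribution $\Delta$, and a stationary trajectory $\tau_{n+1}$ is drawn from that task. Let $v_L$ be computed from $\tau_n$, and let $v_L'$ be computed from the shifted context $(S_1,R_2,\dots,S_{n+1})$. The pretraining loss of Xie et al. (2026a) is the norm of the expected update,

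$$
J_{L,n}(\theta)\doteq\big\|\mathbb E[\delta_L(\theta)\nabla_\theta v_L(S_n)]\big\|_1,\qquad
\delta_L(\theta)\doteq R_{n+1}+\gamma v_L'(S_{n+1})-v_L(S_n).
$$

**Theorem 3.** *Suppose that almost every task satisfies Assumption 5.1 and $\|r\|\le C_R$, with the same $c$ and $C_R$. Then*

$$\lim_{L\to\infty}\limsup_{n\to\infty}J_{L,n}(\theta_*)=0.$$

*If $\mathbb E_\Delta[H^2]<\infty$, there is also a constant $C_{\mathrm{Thm}3}$ such that for all $L,n\ge1$,*

$$J_{L,n}(\theta_*)\le C_{\mathrm{Thm}3}\left[(1-c)^L+\frac1{\sqrt n}+\frac{L(2+\gamma)^{2L}}n\right].\tag{5}$$

The proof is in Section E. The loss is nonnegative, so $\theta_*$ minimizes it in the iterated limit. For $n\ge3$, (5) implies the bound in Theorem 3 of Xie et al. (2026a), which has $\sqrt{(\log n)/n}$ in place of $1/\sqrt n$. Their proof uses one value vector for both contexts. Ours keeps $v_L$ and $v_L'$ distinct, as the definition of the loss requires.

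**Uniformity over tasks.** The original statement asks for Assumption 5.1 to hold uniformly over $\Delta$. Its proof also takes a reward bound and the constants of Theorem 2 to be common to all tasks, and those constants depend on the spectral gap and on $\min_s\mu_\pi(s)$. Common lower bounds on these two quantities make $H$ bounded (Section F.1), so our moment condition asks for less. Some such condition is necessary: a uniform margin and bounded rewards alone do not imply the rate, even with the logarithm (Section F.2). The limit needs no such condition.

**Coverage.** Xie et al. (2026a) also assume that $S_0,\dots,S_{n-1}$ cover $\mathcal S$. We do not use this assumption. Both theorems persist if one conditions on it (Section F.3).

## 7 Related Works

The construction, the margin condition, and the three theorems in their original form are due to Xie et al. (2026a), whose proof is the only earlier one we know. We retain their row-sum estimate for $\|G\|$ and their split of the loss over a good and a bad event. Bounding the loss by a value error times a gradient goes back to Wang et al. (2025b). For linear attention with chain of thought, Xie et al. (2026b) relate an empirical pretraining loss to the batch TD fixed point of each trajectory. Mo et al. (2026) and Sui et al. (2026) study in-context control with different constructions.

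The ideas behind Lemma 1 are classical. Sutton (1988) showed that batch TD converges to the certainty-equivalence estimate, and Boyan (1999) connected least-squares TD to the empirical model. Yao and Liu (2008) and Wu et al. (2025) describe TD methods as preconditioned solvers of a common linear system. In supervised in-context learning, Yan et al. (2026) use softmax normalization as a preconditioner for kernel ridge regression. Our contribution is to recognize this structure in weighted softmax TD, where the whole attention matrix is the preconditioner, and to derive both theorems from it.

The statistical tools are also known. Our comparison of $\hat v$ with $v_\pi$ is a form of the simulation lemma (Kearns and Singh, 2002). Glynn and Ormoneit (2002) obtained Hoeffding bounds for Markov chains from martingales through the Poisson equation, and Moulos (2020) gave such a bound in terms of hitting times. We prove the case we need directly.

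## 8 Conclusion

The softmax Transformer of Xie et al. (2026a) is a preconditioned solver for the empirical Bellman equation. Given this identity, convergence follows from a row sum and one martingale inequality, and emergence follows from the product rule. The margin is used only to bound the powers of $G$, so any attempt to weaken it can concentrate on that step.

## A Auxiliary Lemma

**Lemma 2** (Hoeffding, 1963; Azuma, 1967). *If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_k|\le b$, then for all $t>0$,*

$$\Pr\Big(\Big|\sum_{k=1}^n\xi_k\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2nb^2}\Big).$$

## B Proof of Theorem 1

*Proof.* The first $d+1$ rows never change. Hence, at every layer, entry $(k,j+1)$ of the attention matrix is $K_B(S_{k-1},S_j)$ for $k\le n$ and zero for $k=n+1$.

Moreover, $Z_l[d+2,:]=\gamma Z_l[d+3,:]\,\Pi$ for all $l$. This relation holds at $l=0$, the dual-head increments satisfy it, and the single-head layer imposes it.

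The claim holds at $l=0$. If it holds at $l$, then column $k\le n$ of $Z_l$ ends with $(R_k,\gamma v_l(S_k),v_l(S_{k-1}))$. Entry $j+1$ of $o_l$ is therefore the sum in (1) at $s=S_j$, which proves the claim at $l+1$. ∎

## C Proof of Lemma 1

*Proof.* We have $N(y,y')=N(y)\hat p(y,y')$, including when $N(y)=0$. Grouping equal transitions thus gives, for any function $f$,

$$\sum_{k=1}^nK_B(S_{k-1},s)f(S_{k-1},S_k)=\sum_y\widehat M_B(s,y)\sum_{y'}\hat p(y,y')f(y,y').$$

Taking $f(y,y')=u_1r(y)+u_2\gamma v_l(y')+u_3v_l(y)$ yields (3), and hence the first identity in (4). Since $r+\gamma\hat p\hat v-\hat v=0$, the update at $\theta_*$ fixes $\hat v$. Therefore $v_{l+1}-\hat v=G(v_l-\hat v)$. ∎

## D Proofs in Section 5

All sampling error is collected in one number. Let $w(s)\doteq\hat\mu(s)/\mu_\pi(s)$ and

$$\varepsilon_n\doteq\max_{s\in\mathcal S}\max\left\{|w(s)-1|,\ \frac{w(s)\,|((\hat p-P_\pi)v_\pi)(s)|}{2C_v}\right\}.$$

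### D.1 Proof of Lemma 3

**Lemma 3.** *For any initial distribution and all $t>0$,*

$$\Pr(\varepsilon_n>t)\le4|\mathcal S|\exp\Big(-\frac{nt^2}{8H^2}\Big).$$

*Proof.* Fix $s$. Let $g(y)\doteq\mathbb E[T_s\mid S_0=y]$ and $h\doteq g-g(s)e_s$, so that $0\le h\le H$. Conditioning on the first step gives $g=\mathbf 1+P_\pi h$, that is,

$$P_\pi h-h=g(s)e_s-\mathbf 1.\tag{6}$$

Averaging (6) against $\mu_\pi$ shows that $1/\mu_\pi(s)=g(s)\le H$.

For $f:\mathcal S\to\mathbb R$, the variables $D_kf\doteq f(S_k)-(P_\pi f)(S_{k-1})$ are martingale differences. Summing (6) along $S_0,\dots,S_{n-1}$ gives

$$n\,(w(s)-1)=h(S_n)-h(S_0)-\sum_{k=1}^nD_kh,$$

and the definition of $\hat p$ gives

$$n\,\frac{w(s)\,((\hat p-P_\pi)v_\pi)(s)}{2C_v}=\sum_{k=1}^n\frac{\mathbb I\{S_{k-1}=s\}}{2C_v\,\mu_\pi(s)}\,D_kv_\pi.$$

Both sums are martingales with increments bounded by $H$, and $|h(S_n)-h(S_0)|\le H$.

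If $nt\ge2H$, then $\varepsilon_n>t$ forces one of these $2|\mathcal S|$ martingales to exceed $nt/2$ in absolute value. Lemma 2 and a union bound give the claim. If $nt<2H$, the claimed bound exceeds $4e^{-1/2}>1$. ∎

### D.2 Proof of Lemma 4

**Lemma 4.** *Under Assumption 5.1, if $\varepsilon_n\le c/4$, then $\|G\|\le1-c$ and, for all $L\ge0$,*

$$\|v_L-v_\pi\|\le(1-c)^L\|v_0-v_\pi\|+\frac{8C_v}{1-\gamma}\,\varepsilon_n.$$

*Proof.* Inserting $(1-\varepsilon_n)\mu_\pi\le\hat\mu\le(1+\varepsilon_n)\mu_\pi$ into (2) gives

$$\widehat M(s,s)\ge\frac{1-\varepsilon_n}{1+\varepsilon_n}M_\pi(s,s)\ge M_\pi(s,s)-2\varepsilon_n\ge\frac{1+\gamma+c}2.$$

Since $G=I-\widehat M+\gamma\widehat M\hat p$, and both $\widehat M$ and $\hat p$ are stochastic,

$$\|G\|\le2\max_s\big(1-\widehat M(s,s)\big)+\gamma\le1-c.$$

The two Bellman equations give $(I-\gamma\hat p)(\hat v-v_\pi)=\gamma(\hat p-P_\pi)v_\pi$. As $w\ge1/2$, the right side has norm at most $4C_v\varepsilon_n$. Hence $\|\hat v-v_\pi\|\le4C_v\varepsilon_n/(1-\gamma)$. Finally, (4) can be written as

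$$v_L-v_\pi=G^L(v_0-v_\pi)+(I-G^L)(\hat v-v_\pi),$$

and $\|I-G^L\|\le2$. ∎

### D.3 Proof of Theorem 2

*Proof.* Let $t\doteq H\sqrt{8\log(4|\mathcal S|/\delta)/n}$. The condition on $n$ says that $t\le c/4$. By Lemma 3, $\varepsilon_n\le t$ with probability at least $1-\delta$. On this event, apply Lemma 4 and use $8\sqrt8<23$. ∎

## E Proof of Theorem 3

*Proof.* Here $\lesssim$ hides factors that depend only on $c,\gamma,d,C_R$ and $C_x$.

**Bounding the gradient.** By (3) and $v_0=0$,

$$v_L=\sum_{l=0}^{L-1}G_\theta^l\,u_1\widehat M_Br.\tag{7}$$

Let $\partial$ be the derivative at $\theta_*$ in one coordinate of $\theta$. With $a(y)\doteq x(y)^\top(\partial B)x(s)$, equation (2) gives

$$\partial\widehat M_B(s,y)=\widehat M(s,y)\Big[a(y)-\sum_{y'}\widehat M(s,y')a(y')\Big].$$

Since $|a|\le C_x^2$, we get $\|\partial\widehat M_B\|\le2C_x^2$. Hence $\|\partial G_\theta\|\le1+4C_x^2$ and $\|\partial(u_1\widehat M_Br)\|\le(1+2C_x^2)C_R$.

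For any positive $\rho\ge\|G\|$, the product rule gives $\|\partial(G_\theta^l)\|\le l\rho^{l-1}\|\partial G_\theta\|$. Differentiating (7) therefore yields

$$\|\nabla_\theta v_L(S_n)\|_1\lesssim\sum_{l=0}^{L-1}(l+1)\rho^l.\tag{8}$$

**Removing the noise.** Write

$$\delta_L(\theta_*)=\big[R_{n+1}+\gamma v_\pi(S_{n+1})-v_\pi(S_n)\big]+\gamma(v_L'-v_\pi)(S_{n+1})-(v_L-v_\pi)(S_n).$$

Given the task and $\tau_n$, the gradient is fixed, and the bracket has mean zero by the Bellman equation. Thus

$$J_{L,n}(\theta_*)\le\mathbb E\Big[\big(\|v_L-v_\pi\|+\|v_L'-v_\pi\|\big)\,\|\nabla_\theta v_L(S_n)\|_1\Big].\tag{9}$$

**Combining.** Let $\bar\varepsilon_n$ be the larger of the values of $\varepsilon_n$ for the two contexts. If $\bar\varepsilon_n\le c/4$, then Lemma 4 applies to both contexts, and the sum in (8) with $\rho=1-c$ is at most $c^{-2}$. The integrand in (9) is then $\lesssim(1-c)^L+\bar\varepsilon_n$.

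On every trajectory, (3) lets us take $\rho=2+\gamma$. Then (7) bounds both value errors by a multiple of $(2+\gamma)^L$, and the sum in (8) is at most $L(2+\gamma)^L$. Therefore

$$J_{L,n}(\theta_*)\lesssim(1-c)^L+\mathbb E[\min(\bar\varepsilon_n,1)]+L(2+\gamma)^{2L}\Pr(\bar\varepsilon_n>c/4).\tag{10}$$

Both contexts are trajectories of the same chain, so Lemma 3 gives

$$\Pr(\bar\varepsilon_n>t\mid\text{task})\le8|\mathcal S|\exp\Big(-\frac{nt^2}{8H^2}\Big).\tag{11}$$

Each task has $H<\infty$, so $\bar\varepsilon_n\to0$ in probability by dominated convergence. Then (10) gives $\limsup_nJ_{L,n}(\theta_*)\lesssim(1-c)^L$, which proves the limit.

Integrating (11) against $2t\,dt$ gives $\mathbb E[\bar\varepsilon_n^2]\le64|\mathcal S|\,\mathbb E_\Delta[H^2]/n$. Substituting $\mathbb E[\bar\varepsilon_n]\le\mathbb E[\bar\varepsilon_n^2]^{1/2}$ and $\Pr(\bar\varepsilon_n>c/4)\le16\,\mathbb E[\bar\varepsilon_n^2]/c^2$ into (10) proves (5). ∎

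## F Additional Details on the Hypotheses

This section supports the comparison with Xie et al. (2026a) in Section 6. The proofs above do not use it.

### F.1 Uniform spectral constants bound $H$

Let $\mu_{\min}\doteq\min_s\mu_\pi(s)$, and let $\lambda_r$ be the second largest eigenvalue of the self-adjoint part of $P_\pi$ in $L^2(\mu_\pi)$. These quantities enter the constants of the original proof.

Take $h$ from (6) and subtract its $\mu_\pi$-mean to obtain $\bar h$. The right side of (6) has $L^2(\mu_\pi)$ norm at most $\mu_{\min}^{-1/2}$, so

$$(1-\lambda_r)\|\bar h\|_{\mu_\pi}^2\le\langle\bar h,(I-P_\pi)\bar h\rangle_{\mu_\pi}\le\mu_{\min}^{-1/2}\|\bar h\|_{\mu_\pi}.$$

Since $h(s)=0$, we have $\|h\|\le2\|\bar h\|\le2\mu_{\min}^{-1/2}\|\bar h\|_{\mu_\pi}$. Together with $g=\mathbf 1+P_\pi h$, this gives

$$H\le1+\frac2{(1-\lambda_r)\mu_{\min}}.$$

### F.2 A uniform margin alone does not give the rate

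Take $\mathcal S=\{-1,1\}$, $d=1$, $x(s)=r(s)=s$, and $\gamma=0$. For $j\ge2$, task $j$ has probability $1/(j(j-1))$ under $\Delta$, and its chain switches state with probability $2^{-j}$. Every task has $M_\pi(s,s)=1/(1+e^{-2})>5/6$, so Assumption 5.1 holds uniformly with $c=1/3$.

Fix $u=[1,1,-1]$ and put $b_s\doteq\widehat M_B(s,-s)$. Then $\partial_Bb_s=-2b_s(1-b_s)\le0$, and induction on (3) gives

$$r(s)-v_L(s)=2s\,b_s(b_1+b_{-1})^{L-1}\qquad(L\ge1).$$

With $b\doteq b_{S_n}$, every trajectory therefore satisfies

$$\delta_L(\theta_*)\,\partial_Bv_L(S_n)\ge8(1-b)b^{2L}\ge0.$$

Now let $j=4L$ and $n=2^j$. In task $j$, consider the event that $\tau_n$ switches exactly once and $\hat\mu(S_n)\in[1/200,1/100]$. There are at least $n/200-1$ admissible switching times, each of probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$. The event thus has probability at least $10^{-3}$ for large $L$, and on it $b\in[0.9,0.97]$.

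Consequently, $J_{L,16^L}(\theta_*)$ is at least a positive constant times $L^{-2}(0.81)^L$ for large $L$. Along this sequence, the right side of (5) is $O((2/3)^L)$, with or without the factor $\sqrt{\log n}$. So the rate fails for this $\Delta$.

### F.3 Conditioning on coverage

If $\varepsilon_n\le c/4$, then $\hat\mu>0$ and the context covers $\mathcal S$. Conditioning on coverage can therefore only increase the probability of the event used for Theorem 2.

Coverage is determined by $\tau_n$, so (9) also holds when the joint law is conditioned on it. The right side of (10) is then divided by the probability of coverage, which tends to one. Hence the limit in Theorem 3 persists, and (5) holds for all sufficiently large $n$, uniformly in $L$.

The example in Section F.2 also persists under this conditioning, because its integrand is nonnegative and its event implies coverage.
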